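\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite-Time Learning in Generic\\ Gaussian Quadratic Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $N$ myopic Bayesian agents repeatedly plays the linear equilibrium of a quadratic game in which payoffs depend on an unknown scalar state and on everybody's actions. Each agent holds one signal with independent Gaussian noise and sees only the actions of her neighbors in a connected network. We prove that, on every such network, every time-invariant matrix of payoff interactions outside a proper algebraic set leads to the complete information Nash equilibrium within $N(N-1)$ stages. No assumption is made on the signs, symmetry, or size of the interactions. If the matrix varies generically from stage to stage, for instance through arbitrarily small public shocks with a density, then $N-1$ stages suffice. This bound is attained at diameter two: on the star, a generic game takes exactly $N-1$ stages, whether or not it varies in time. Genericity cannot be dropped, since a symmetric and diagonally dominant game with five agents never learns.
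\end{abstract}

%=====================================================================
\section{Introduction}

A firm that watches a competitor's output learns something about market demand. What it learns is confounded, however, because that output also reflects the competitor's forecast of what all other firms will produce. The same happens in a team of autonomous vehicles, where a heading reflects both an estimate of the goal and an effort to stay aligned with the rest of the team. In such settings actions are the only channel through which private information travels, and nobody chooses them with the purpose of informing others. It is then natural to ask whether the network ends up behaving as if all information were public, and how long this takes.

Eksin, Molavi, Ribeiro, and Jadbabaie \cite{QNG} formulated a model in which these questions are concrete. Signals are Gaussian, payoffs are quadratic with an arbitrary interaction matrix $B$, and agents play a Bayesian Nash equilibrium (BNE) at each stage. Their Quadratic Network Game (QNG) filter computes this play exactly. In simulations of a Cournot market and of a coordination game they found that play reaches the complete information equilibrium, and does so in a number of stages of the order of the network diameter $\Delta$. Neither observation is proved there.

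Much is known when there are no payoff externalities, that is, when $B=0$. Actions are then estimates of the state, and agreement follows from classical arguments \cite{BV,GP}. DeMarzo, Vayanos, and Zwiebel \cite{DVZ} showed that Gaussian signals are fully aggregated within $N^2$ stages. Mossel, Olsman, and Tamuz \cite{MOT} improved the bound to $2N\Delta$, showed that $\Delta$ stages suffice on trees with identically distributed signals, and conjectured a bound of order $N$ for all networks. With payoff externalities, the closest results concern games in which agents want to imitate each other. These include the beauty contest \cite{SPM,Beauty} and symmetric supermodular games, for which Molavi, Eksin, Ribeiro, and Jadbabaie \cite{Coord} proved asymptotic consensus and, for quadratic payoffs, generic aggregation in the limit. The arguments go through consensus. For a general matrix $B$ the agents are trying to estimate different quantities, which depend on the errors of distant agents, and their actions need not agree even with complete information. We know of no earlier theorem on learning in the model of \cite{QNG} for general $B$.

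This paper shows that the first observation of \cite{QNG} is true of almost every game, and that the second is false for almost every game on the star. Section \ref{sec_model} describes the model, and Section \ref{sec_generic} shows that play depends rationally on the payoffs outside an algebraic set. In Section \ref{sec_fixed} we prove that weakly coupled games aggregate information exactly, not just approximately (Lemma \ref{lem_rigid}). Rationality then carries this conclusion to coupling of any strength. On every connected network, a generic time-invariant game reaches the complete information equilibrium within $N(N-1)$ stages (Theorem \ref{thm_fixed}).

In Section \ref{sec_time} we let the interaction matrix change from stage to stage. For a generic sequence of matrices, every agent strictly improves her estimate at every stage until it is optimal, and an agent with $d$ neighbors is done by stage $N-d$ (Theorem \ref{thm_time}). The proof shows that the pooled errors of concentric neighborhoods interlace over time. One consequence is a smoothed form, in the spirit of \cite{ST}, of the conjecture in \cite{MOT}: learning takes linear time once any game, including $B=0$, is subjected at each stage to arbitrarily small public shocks with a density.

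Section \ref{sec_corr} extends both results to correlated signals and proper priors (Theorem \ref{thm_corr}). Section \ref{sec_cournot} shows that the two games simulated in \cite{QNG} are never exceptional (Theorem \ref{thm_cournot}). Section \ref{sec_examples} proves that a generic game on the star needs exactly $N-1$ stages (Theorem \ref{thm_star}) and exhibits a game that never learns. For generic time-invariant games we therefore place the worst learning time between $N-1$ and $N(N-1)$, and we do not close this gap.

Two other lines of work are related. The idea that equilibrium behavior generically reveals private information goes back to Radner \cite{Radner}. For designed protocols, Sundaram and Hadjicostis \cite{SH} obtained a bound of the same form $N-d$ for linear iterations with generic weights, and the pipelining of information is familiar from random linear network coding \cite{Ho,Haeupler}. In those protocols the weights are free parameters. Here they are dictated by Bayes' rule and by equilibrium, and they are discontinuous in the payoffs, since an arbitrarily small surprise in an observed action reveals a whole new statistic.

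\medskip\noindent{\bf Notation.} We write $\one$ for the all-one vector, $I$ for the identity, and $\|B\|:=\max_i\sum_j|\beta_{ij}|$ for a matrix $B=(\beta_{ij})$. The space of real $N\times N$ matrices with zero diagonal is $\M$. A property holds for a \emph{generic} point of a finite dimensional real vector space if it holds outside the zero set of some nonzero polynomial. Such a zero set is closed, nowhere dense, and of Lebesgue measure zero.

%=====================================================================
\section{Repeated Quadratic Games with Gaussian Signals}\label{sec_model}

Agents $V=\{1,\dots,N\}$, with $N\ge2$, are the nodes of a connected undirected graph of diameter $\Delta$. Agent $i$ has neighborhood $n(i)$ and degree $d(i)$. Before play begins she observes
\begin{equation}
 x_i=\theta+\epsilon_i ,
\end{equation}
where the $\epsilon_i$ are independent centered Gaussians with variances $c_i>0$. As in \cite{QNG,MOT}, her initial estimate of $\theta\in\R$ is $x_i$, which corresponds to a flat prior. At stage $t=0,1,\dots$ she chooses $a_i\in\R$ and earns
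\begin{equation}\label{eq_payoff}
 -\frac12a_i^2+\sum_{j\ne i}\beta_{ij,t}\,a_ia_j+\delta a_i\theta .
\end{equation}
We assume $\delta\neq0$ and rescale actions so that $\delta=1$. The network, the variances, and the matrices $B_t=(\beta_{ij,t})\in\M$ are common knowledge. The game is \emph{time invariant} if $B_t=B$ for all $t$, which is the case treated in \cite{QNG}. After each stage an agent observes her neighbors' actions and nothing else. Agents are myopic and, as in \cite{QNG}, use strategies that are linear in their observations.

\subsection{Information spaces}

Let $W\cong\R^N$ be the space of statistics $y=\sum_ky_kx_k$. Define the \emph{loading} of $y$ on the state, and the noise inner product, by
\begin{equation}
 \ell(y):=\sum_ky_k,\qquad \ip{y}{y'}:=\sum_kc_ky_ky'_k .
\end{equation}
The associated norm is $|y|$, and $W^0:=\ker\ell$. Put $p:=\sum_k1/c_k$ and $\sigma:=\max_k|x_k|$. The estimate of $\theta$ given all signals is the sufficient statistic $s:=p^{-1}\sum_kx_k/c_k$. It satisfies $\ell(s)=1$ and $s\perp W^0$.

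An \emph{information space} is a subspace $S\subseteq W$ that contains at least one signal. Let $S^0:=S\cap W^0$, let $\Pi_S$ be the orthogonal projection onto $S^0$, and let $m_S$ be the element of least norm among those of $S$ with loading one. Then $m_S\perp S^0$, $S=\R m_S\oplus S^0$, and $|m_S|\le\sigma$. Under the flat prior the value of $m_S$ carries no information about the noise, while statistics in $W^0$ are functions of the noise alone. Gaussian conditioning thus gives
\begin{equation}\label{eq_cond}
 \E[\theta\mid S]=m_S,\qquad \E[y\mid S]=P_Sy:=\ell(y)\,m_S+\Pi_Sy .
\end{equation}
Note that $P_Ss=m_S$, that $P_S$ fixes $S$ and preserves loadings, and that $y-P_Sy\perp S^0$. Define
\begin{equation}
 e_S:=m_S-s\in W^0,\qquad v(S):=|e_S|^2,\qquad \phi_S(y):=\ip{m_S}{y-\ell(y)m_S}.
\end{equation}
The error $e_S$ is orthogonal to $S^0$. The posterior variance of $\theta$ is $|m_S|^2=|s|^2+v(S)$, and $v(S)=0$ exactly when $s\in S$. The linear functional $\phi_S$ detects useful observations, as the following lemma shows.

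\begin{lemma}\label{lem_phi}
Let $S\subseteq S'$ be information spaces. Then $\phi_S(m_{S'})=v(S')-v(S)\le0$. Moreover, $v(S')<v(S)$ if and only if $\phi_S$ does not vanish on $S'$.
\end{lemma}

\begin{IEEEproof}
The difference $m_S-m_{S'}$ lies in $(S')^0$ and is therefore orthogonal to $m_{S'}$. Hence
\[
 \phi_S(m_{S'})=|m_{S'}|^2-|m_S|^2=-|m_S-m_{S'}|^2 .
\]
This proves the first claim, and shows that $\phi_S(m_{S'})\ne0$ when $v(S')<v(S)$. If instead $v(S')=v(S)$, then $m_S=m_{S'}$. In that case $\phi_S=\phi_{S'}$, which vanishes on $S'$.
\end{IEEEproof}

\subsection{Equilibrium play}

Suppose that at some stage the agents have information spaces $S_1,\dots,S_N$ and the interaction matrix is $B$. We abbreviate $m_{S_i},e_{S_i},P_{S_i},\Pi_{S_i}$ to $m_i,e_i,P_i,\Pi_i$. A linear strategy of agent $i$ is an element $a_i\in S_i$. By the first order conditions for \eqref{eq_payoff}, the linear BNE are the solutions in $W^N$ of
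\begin{equation}\label{eq_stage}
 a_i=P_i\Big(s+\sum_{j\ne i}\beta_{ij}a_j\Big),\qquad i\in V .
\end{equation}
The stage is \emph{regular} if this square linear system has exactly one solution. As long as stages are regular, they determine actions $a_i(t)$ and information spaces
\begin{equation}\label{eq_update}
 S_i(0)=\R x_i,\qquad S_i(t+1)=S_i(t)+\spn\{a_j(t):j\in n(i)\}.
\end{equation}
Agent $i$ is \emph{informed} at stage $t$ if $s\in S_i(t)$. Her posterior on $\theta$ is then the one she would hold after seeing all signals.

\begin{lemma}\label{lem_stage}
A stage with $\|B\|<1$ is regular. At any regular stage $I-B$ is invertible, and the loadings of the actions form the vector $\alpha:=(I-B)^{-1}\one$. If in addition all agents are informed, then they play the complete information Nash equilibrium $a_i=\alpha_is$.
\end{lemma}

\begin{IEEEproof}
Consider the map $a\mapsto(a_i-P_i\sum_j\beta_{ij}a_j)_i$ on $W^N$. It acts on the vector of loadings as $I-B$. Let $\|B\|<1$ and let $a$ be in its kernel. Then all loadings are zero. On $W^0$ each $P_i$ is an orthogonal projection, so $\max_i|a_i|\le\|B\|\max_i|a_i|$ and $a=0$.

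At a regular stage the map is onto, so $I-B$ is onto. Applying $\ell$ to \eqref{eq_stage} gives $\alpha=\one+B\alpha$. If $P_is=s$ for all $i$, the profile $a_i=\alpha_is$ solves \eqref{eq_stage}.
\end{IEEEproof}

\begin{remark}\normalfont
Recursion \eqref{eq_stage}--\eqref{eq_update} describes the play computed by the QNG filter, with the inverses in the filter gains read as pseudo-inverses when an observation is redundant. We work with actions rather than with the filter's coefficient vectors because different coefficient vectors can represent the same action.
\end{remark}

%=====================================================================
\section{Dependence of Play on Payoffs}\label{sec_generic}

The dimensions of the spaces in \eqref{eq_update} can jump as payoffs vary, so play is not continuous in the matrices $B_t$. These jumps are confined to an algebraic set. For nonempty $A\subseteq V$ define the \emph{pooled} information space
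\begin{equation}
 F_A(t):=\sum_{k\in A}S_k(t).
\end{equation}

\begin{lemma}\label{lem_rational}
Fix a horizon $T$ and a linear space $\Omega\subseteq\M^{T+1}$ of sequences $\omega=(B_0,\dots,B_T)$. There is a nonzero polynomial $Q$ on $\Omega$ such that, on the set $\{Q\neq0\}$, stages $0,\dots,T$ are regular and the following are rational functions of $\omega$: the actions $a_i(t)$ for $t\le T$, and the numbers $v(F_A(t))$ for $t\le T+1$ and all nonempty $A$.
\end{lemma}

\begin{IEEEproof}
First let an information space $S(\omega)$ be spanned by finitely many vectors that are rational in $\omega$. Select among them a basis of their span over the field of rational functions. Away from the zeros of one nonzero maximal minor and of finitely many denominators, the selected vectors are a basis of $S(\omega)$. Let $Y$ be the matrix with these columns, $\Gamma$ their Gram matrix, and $l$ the vector of their loadings. Then
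\[
 m_S=\frac{Y\Gamma^{-1}l}{l^T\Gamma^{-1}l},
\]
and $\Pi_S$ is the orthogonal projection onto $S$ minus the one onto $\R m_S$. So $m_S$, $P_S$, and $v(S)$ agree with rational functions at generic $\omega$.

Now argue by induction on $t$. If the actions before stage $t$ are rational at generic $\omega$, the previous paragraph applies to all spaces $F_A(t)$, including the $S_i(t)$. The determinant of system \eqref{eq_stage} at stage $t$ then agrees with a rational function at generic $\omega$. This function is not identically zero, because generic points can be found arbitrarily close to the origin, where Lemma \ref{lem_stage} gives regularity. By Cramer's rule the actions at stage $t$ are rational at generic $\omega$. Take for $Q$ the product of the finitely many polynomials whose zeros were excluded.
\end{IEEEproof}

We use Lemma \ref{lem_rational} in two opposite ways. A rational function that vanishes on a nonempty open set vanishes identically. A rational function that is nonzero at one point is nonzero at a generic point.

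%=====================================================================
\section{Learning with Time-Invariant Payoffs}\label{sec_fixed}

A time-invariant game eventually reaches a stage at which nobody is surprised by a neighbor, and from then on nothing changes. The issue is whether some agent can be uninformed at such a stage. For small $B$ one expects the remaining errors to be small. The following lemma shows that they are zero.

\begin{lemma}\label{lem_rigid}
Let $\|B\|\le1/(25\Delta\sigma\sqrt p)$. Let $S_i\ni x_i$ be information spaces and let $a$ solve \eqref{eq_stage}. If $a_j\in S_i$ for all $i$ and all $j\in n(i)$, then $s\in S_i$ for all $i$.
\end{lemma}

\begin{IEEEproof}
Write $\rho:=\|B\|$ and $\bar e:=\max_i|e_i|$. Since $\sigma\sqrt p\ge1$ we have $\rho\le1/4$, and so $|\alpha_i-1|\le\rho/(1-\rho)\le1/3$.

We first compare actions with estimates. Let $z_i:=a_i-\alpha_is\in W^0$. Substituting in \eqref{eq_stage} and using $\alpha=\one+B\alpha$ gives
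\begin{equation}
 z_i=\alpha_ie_i+\Pi_i\sum_j\beta_{ij}z_j .
\end{equation}
Thus $\max_i|z_i|\le\frac43\bar e/(1-\rho)\le\frac{16}9\bar e$. With $g_i:=\alpha_i^{-1}\Pi_i\sum_j\beta_{ij}z_j$ we obtain
\begin{equation}\label{eq_g}
 a_i/\alpha_i=m_i+g_i,\qquad g_i\in S_i^0,\qquad |g_i|\le3\rho\bar e .
\end{equation}

Next we compare neighbors $i$ and $j$. The statistic $m_j+g_j$ lies in $S_i$ and has loading one, so its difference with $m_i$ is orthogonal to $m_i$. Also $g_j\perp m_j$. Therefore
\[
 |m_j+g_j-m_i|^2=|m_j|^2+|g_j|^2-|m_i|^2 .
\]
Adding the same identity with $i$ and $j$ exchanged shows that $|m_j+g_j-m_i|^2\le|g_i|^2+|g_j|^2$. By \eqref{eq_g}, $|m_j-m_i|\le(\sqrt{18}+3)\rho\bar e\le8\rho\bar e$. Summing along a shortest path yields
\begin{equation}\label{eq_close}
 |e_i-e_k|\le8\Delta\rho\bar e\qquad\text{for all }i,k\in V .
\end{equation}

Finally we use that each signal is known to someone. Since $x_k-m_k\in S_k^0$, we have $\ip{e_k}{x_k}=\ip{e_k}{m_k}=|e_k|^2$. Let $e$ be one of the errors $e_i$ with norm $\bar e$. Then, for every $k$,
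\begin{equation}\label{eq_signal}
 \ip{e}{x_k}-\bar e^2=\ip{e-e_k}{x_k-e-e_k}.
\end{equation}
Write $e=\sum_ku_kx_k$. We have $\sum_ku_k=0$ and, by Cauchy--Schwarz, $\sum_k|u_k|\le\sqrt p\,\bar e$. Each of $x_k$, $e$, $e_k$ has norm at most $\sigma$. Multiplying \eqref{eq_signal} by $u_k$, summing, and using \eqref{eq_close} gives
\[
 \bar e^2\le(\sqrt p\,\bar e)(8\Delta\rho\bar e)(3\sigma)\le\tfrac{24}{25}\,\bar e^2 .
\]
Hence $\bar e=0$.
\end{IEEEproof}

The errors vanish because the strategic distortion in \eqref{eq_g} is proportional to the errors themselves. Since this happens on an open set of games, it propagates algebraically to games with strong coupling.

\begin{theorem}\label{thm_fixed}
Fix any connected network, any variances $c_i>0$, and any linear subspace $\Lc\subseteq\M$. For generic $B\in\Lc$, all stages of the time-invariant game with matrix $B$ are regular, all agents are informed by stage $N(N-1)$, and
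\begin{equation}
 a_i(t)=\big[(I-B)^{-1}\one\big]_i\;\E[\theta\mid x_1,\dots,x_N]
 \qquad\text{for all } i \text{ and all } t\ge N(N-1).
\end{equation}
The same conclusions hold for every $B\in\M$ with $\|B\|\le1/(25\Delta\sigma\sqrt p)$.
\end{theorem}

\begin{IEEEproof}
Let $T=N(N-1)$ and suppose stages $0,\dots,T$ are regular. The sum $\sum_i\dim S_i(t)$ starts at $N$ and never exceeds $N^2$. So there is $t^*\le T$ with $S_i(t^*+1)=S_i(t^*)$ for all $i$. All later stages pose the same system as stage $t^*$. They are therefore regular and leave the spaces unchanged.

If $\|B\|\le1/(25\Delta\sigma\sqrt p)$, all stages are regular by Lemma \ref{lem_stage}, and Lemma \ref{lem_rigid} applies at stage $t^*$. Hence $v(S_i(T))=0$ for all $i$.

Now apply Lemma \ref{lem_rational} to the space of constant sequences $(B,\dots,B)$ with $B\in\Lc$. On $\{Q\neq0\}$ each $v(S_i(T))$ is a rational function of $B$. It vanishes at all points of this set near the origin, hence on the whole set. Lemma \ref{lem_stage} then gives the actions.
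\end{IEEEproof}

The freedom to choose $\Lc$ matters, because games of interest usually have structure. Theorem \ref{thm_fixed} applies separately to symmetric games and to games with any prescribed pattern of zero interactions. Taking for $\Lc$ a line, it says that for \emph{every} $B\in\M$ the game with matrix $\lambda B$ learns for all but finitely many $\lambda\in\R$.

%=====================================================================
\section{Learning Time with Time-Varying Payoffs}\label{sec_time}

The count in the proof of Theorem \ref{thm_fixed} allows for a single agent learning something at each stage. In this section we show that, when payoffs vary generically, every uninformed agent learns something at each stage.

\subsection{Aggregative stage games}

For $b\in\R^N$ let $B(b)$ be the matrix with entries $\beta_{kl}=-b_l$ for $k\ne l$. These matrices form an $N$-dimensional subspace $\C\subseteq\M$. Call $b$ \emph{admissible} if $b_l<1$ for all $l$ and the numbers $\gamma_l:=b_l/(1-b_l)$ satisfy $\sum_l\max(-\gamma_l,0)<1$. Every $b\in[0,1)^N$ is admissible.

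\begin{lemma}\label{lem_agg}
Let $b$ be admissible. For any information spaces, the stage with matrix $B(b)$ is regular. The statistic $y:=s-\sum_lb_la_l$ satisfies
\begin{equation}\label{eq_agg}
 (1-b_k)a_k=P_ky,\qquad y+\sum_l\gamma_lP_ly=s .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Equation \eqref{eq_stage} reads $a_k=P_k(y+b_ka_k)$. It forces $a_k\in S_k$, and \eqref{eq_agg} follows. Conversely, a solution $y$ of the second equation in \eqref{eq_agg} defines a solution of \eqref{eq_stage} through the first. It remains to see that $I+\sum_l\gamma_lP_l$ is injective. It multiplies loadings by $1+\sum_l\gamma_l>0$, so its kernel lies in $W^0$. There it equals $I+\sum_l\gamma_l\Pi_l$, which is positive definite.
\end{IEEEproof}

The next lemma shows that these games are rich enough for the actions of any group to span the estimate that the group would form by pooling its information. No member of the group needs to know that estimate.

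\begin{lemma}\label{lem_pool}
Let $S_1,\dots,S_N$ be information spaces, let $A\subseteq V$ be nonempty, and let $F=\sum_{k\in A}S_k$. If a linear functional $\phi$ satisfies $\phi(m_F)\ne0$, then there are $b\in[0,1)^N$ and $k\in A$ such that the equilibrium for $B(b)$ has $\phi(a_k)\neq0$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\phi(a_k)=0$ for all $k\in A$ and all $b\in[0,1)^N$. Take weights $\mu_k>0$, $k\in A$, that sum to one, and take $\gamma>0$. Choose $b$ so that $\gamma_k=\gamma\mu_k$ on $A$ and $\gamma_k=0$ elsewhere. Then $q:=s-y=\sum_{k\in A}b_ka_k$ satisfies $\phi(q)=0$.

Put $\bar m:=\sum_{k\in A}\mu_km_k$ and $M:=\sum_{k\in A}\mu_k\Pi_k$. From \eqref{eq_agg} we get $\ell(y)=1/(1+\gamma)$, and $My=-Mq$ because $Ms=0$. By \eqref{eq_cond},
\[
 q=\gamma\sum_{k\in A}\mu_kP_ky=\frac{\gamma}{1+\gamma}\,\bar m-\gamma Mq,
 \qquad\text{so}\qquad
 q=\frac{\gamma}{1+\gamma}\,(I+\gamma M)^{-1}\bar m .
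\]
The operator $M$ is self-adjoint and positive semidefinite, with range $U:=\sum_{k\in A}S_k^0$. As $\gamma\to\infty$, $(I+\gamma M)^{-1}$ converges to the orthogonal projection $R$ onto $U^\perp$. Hence $\phi(R\bar m)=0$. The projection $R$ does not depend on the weights, so letting them concentrate on one agent gives $\phi(Rm_k)=0$ for every $k\in A$.

Finally, write $m_F=\sum_{k\in A}\nu_km_k+u$ with $\nu_k\in\R$ and $u\in U$. Since $U\subseteq F^0$, we have $m_F\perp U$. Thus $m_F=Rm_F=\sum_k\nu_kRm_k$ and $\phi(m_F)=0$, a contradiction.
\end{IEEEproof}

\subsection{Interlacing of pooled errors}

Fix an agent $i$. Let $A_r$ be the set of agents within distance $r$ of $i$, and write
\begin{equation}
 F_r(t):=F_{A_r}(t),\qquad v_r(t):=v(F_r(t)).
\end{equation}
Then $v_0(t)$ is the excess variance of agent $i$, and $v_r(t)$ is nonincreasing in both $r$ and $t$. Everything that $A_r$ observes at stage $t$ is already known within $A_{r+1}$. That is, $F_r(t+1)\subseteq F_{r+1}(t)$, and so
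\begin{equation}\label{eq_local}
 v_r(t)\ \ge\ v_r(t+1)\ \ge\ v_{r+1}(t).
\end{equation}
Generically the first inequality is strict whenever the outer terms leave room for it.

\begin{lemma}\label{lem_progress}
Let $\Lc$ be a linear space with $\C\subseteq\Lc\subseteq\M$, and fix $T$. For generic $(B_0,\dots,B_T)\in\Lc^{T+1}$, for every agent $i$, every $r\ge0$, and every $t\le T$,
\begin{equation}\label{eq_progress}
 v_r(t)>v_{r+1}(t)\quad\Longrightarrow\quad v_r(t)>v_r(t+1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The premise is false for $r\ge\Delta$. Finitely many triples $(i,r,t)$ remain, so it suffices to treat one. Take $Q$ from Lemma \ref{lem_rational} with $\Omega=\Lc^{T+1}$. If the premise fails throughout $\{Q\ne0\}$, there is nothing to prove. Otherwise choose a point of this set where it holds, and freeze all matrices except $B_t$. This freezes the spaces $S_k(t)$, and $Q$ becomes a nonzero polynomial in $B_t$.

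Let $\phi:=\phi_{F_r(t)}$. By Lemma \ref{lem_phi}, $\phi(m_{F_{r+1}(t)})\ne0$. By Lemmas \ref{lem_agg} and \ref{lem_pool}, for some $k\in A_{r+1}$ there is a matrix $B_t\in\Lc$ for which stage $t$ is regular and $\phi(a_k(t))\neq0$. Such matrices form an open subset of $\Lc$, so one of them has $Q\ne0$.

Agent $k$ belongs to $A_r$ or is observed by a member of $A_r$. In both cases $a_k(t)\in F_r(t+1)$, and Lemma \ref{lem_phi} gives $v_r(t+1)<v_r(t)$ at this point. The nonnegative rational function $v_r(t)-v_r(t+1)$ is thus not identically zero, and it is positive at generic points.
\end{IEEEproof}

Independence of the noises creates a gap between every two consecutive neighborhoods at stage $0$. Relations \eqref{eq_local} and \eqref{eq_progress} keep these gaps open, which leads to the following theorem.

\begin{theorem}\label{thm_time}
Fix any connected network, any variances $c_i>0$, a linear space $\Lc$ with $\C\subseteq\Lc\subseteq\M$, and a horizon $T\ge N-1$. For generic $(B_0,\dots,B_T)\in\Lc^{T+1}$, stages $0,\dots,T$ are regular and:
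\begin{enumerate}
\item the posterior variance of each agent strictly decreases at every stage until she is informed;
\item agent $i$ is informed by stage $N-d(i)$;
\item at all stages $t$ with $N-\min_id(i)\le t\le T$, play is the complete information Nash equilibrium for $B_t$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take a sequence for which Lemmas \ref{lem_rational} and \ref{lem_progress} apply and all loadings $\alpha_j$ at stage $0$ are nonzero. The last condition is generic because the loadings equal one at $B_0=0$. Fix $i$. We claim that for all $t\le T$ and $r\geq 0$,
\begin{equation}\label{eq_gap}
 v_r(t)>0\quad\Longrightarrow\quad v_r(t)>v_{r+1}(t).
\end{equation}
At $t=0$ we have $v_r(0)=(\sum_{k\in A_r}1/c_k)^{-1}-p^{-1}$. If this is positive then $A_r\neq V$, so $A_{r+1}$ is strictly larger than $A_r$ and \eqref{eq_gap} holds.

Assume \eqref{eq_gap} at $(r+1,t)$, and let $v_r(t+1)>0$. If $v_{r+1}(t)=0$, then $v_{r+1}(t+1)=0<v_r(t+1)$. If $v_{r+1}(t)>0$, then $v_{r+1}(t)>v_{r+2}(t)$ by assumption, and \eqref{eq_progress} and \eqref{eq_local} give
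\[
 v_{r+1}(t+1)<v_{r+1}(t)\le v_r(t+1).
\]
So \eqref{eq_gap} holds at $(r,t+1)$, and the claim follows by induction.

With $r=0$, \eqref{eq_gap} and \eqref{eq_progress} show that $v_0(t+1)<v_0(t)$ whenever $t\le T$ and $v_0(t)>0$. Each such decrease raises $\dim S_i$. Since $a_j(0)=\alpha_jx_j$ with $\alpha_j\neq0$, we have $\dim S_i(1)=d(i)+1$. If agent $i$ were uninformed at stage $t=N-d(i)$, we would get $\dim S_i(t)\ge d(i)+t=N$, and hence $s\in S_i(t)$, a contradiction. This proves the first two statements. The third follows from Lemma \ref{lem_stage}.
\end{IEEEproof}

Theorem \ref{thm_time} has a direct probabilistic reading. Take any $B\in\M$ and any $\varepsilon>0$, and let $B_t=B+\varepsilon\Xi_t$. Assume that the shocks $\Xi_t$ are public, have densities on $\M$, and are independent of each other, of the state, and of the signals. Apply the theorem with $\Lc=\M$ to each horizon. With probability one, all stages are regular and play coincides with the complete information equilibrium at every stage from $N-1$ on. The bound does not depend on $B$, on $\varepsilon$, or on the variances.

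\begin{remark}\normalfont
Constant sequences form a null subset of $\Lc^{T+1}$. Theorem \ref{thm_time} therefore gives no linear bound for time-invariant games, and it does not decide the conjecture of \cite{MOT} for the unperturbed game $B=0$. Like the results in \cite{QNG,MOT}, it also assumes that actions are observed exactly.
\end{remark}

%=====================================================================
\section{Correlated Signals and Proper Priors}\label{sec_corr}

Suppose now that there are $K$ signals $x_k=\theta+\epsilon_k$ whose noises are centered and jointly Gaussian with an arbitrary positive definite covariance matrix $\Sigma$. Agent $i$ initially sees the signals in a nonempty set $J_i\subseteq\{1,\dots,K\}$. These sets may overlap, and together they cover all signals. Actions remain scalar, so an agent with several signals cannot reveal them all at once. A proper Gaussian prior on $\theta$ is a special case, since it amounts to one more signal that is seen by everybody.

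\begin{theorem}\label{thm_corr}
Fix any connected network and any signal structure as above.
\begin{enumerate}
\item For every linear subspace $\Lc\subseteq\M$ and generic $B\in\Lc$, all stages of the time-invariant game are regular and all agents are informed by stage $N(K-1)$.
\item Let $\Lc$ be a linear space with $\C\subseteq\Lc\subseteq\M$, and let $T\ge K+\Delta$. For generic $(B_0,\dots,B_T)\in\Lc^{T+1}$, stages $0,\dots,T$ are regular and agent $i$ is informed by stage $K-|J_i|+\Delta-1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app_corr}.
\end{IEEEproof}

The term $\Delta-1$ appears because a layer of agents may initially add nothing to the pooled estimate of the layers inside it. The gaps in \eqref{eq_gap} then need time to spread inward from the outermost layer.

%=====================================================================
\section{Cournot Competition and Coordination}\label{sec_cournot}

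Theorem \ref{thm_fixed} does not say whether one particular game with strong coupling is exceptional. For admissible aggregative games we can answer this question. By \eqref{eq_agg} all agents estimate the same statistic, so an agreement argument in the tradition of \cite{BV,GP} applies.

\begin{theorem}\label{thm_cournot}
In the model of Section \ref{sec_model}, let $B_t=B(b)$ for all $t$, with $b$ admissible. On every connected network and for all variances, all stages are regular and play is the complete information Nash equilibrium from stage $N(N-1)$ on.
\end{theorem}

\begin{IEEEproof}
Regularity follows from Lemma \ref{lem_agg}. Consider the stage $t^*\le N(N-1)$ at which the spaces stop changing, and let $y_k:=P_ky=(1-b_k)a_k$. These statistics have equal loadings. For neighbors $i$ and $j$ we therefore have $y_i-y_j\in S_i^0\cap S_j^0$. This difference is orthogonal to both $y-y_i$ and $y-y_j$, hence to itself. By connectivity all $y_k$ equal one statistic $\hat y$.

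Applying $P_k$ to the second equation in \eqref{eq_agg} gives $m_k=(1+\sum_l\gamma_l)\hat y$. So all agents have the same estimate $m$. Then $m\perp x_k-m$ for every $k$, which implies $m\perp W^0$ and $m=s$. Lemma \ref{lem_stage} completes the proof.
\end{IEEEproof}

Consider firms with profits $(\theta-\sum_lq_l)q_k-\frac12\zeta_kq_k^2$, where $\zeta_k\ge0$ and the quantities $q_k$ are not constrained in sign. In the variables $a_k=(2+\zeta_k)q_k$, the equilibrium conditions are \eqref{eq_stage} with $B=B(b)$ and $b_k=1/(2+\zeta_k)$. The market in \cite{QNG} has $\zeta_k=0$. Theorem \ref{thm_cournot} shows that each of its firms produces $s/(N+1)$ after finitely many stages, on every connected network. If instead the cost coefficients are publicly redrawn at each stage from a density, independently of everything else, Theorem \ref{thm_time} applies with $\Lc=\C$. The market then almost surely needs at most $N-1$ stages.

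In the coordination game of \cite{QNG}, an agent's best response puts weight $1-\lambda$ on the state and weight $\lambda\in(0,1)$ on the average action of the others. With the identity noise covariance used there, the two coordinates of the state give separate scalar games. After rescaling, each has $b_k=-\lambda/(N-1)$. This is admissible because $\sum_k|\gamma_k|=N\lambda/(N-1+\lambda)<1$. Theorem \ref{thm_cournot} thus also recovers aggregation in this game, which was studied in \cite{Beauty,Coord}.

%=====================================================================
\section{Star and Bow Tie Networks}\label{sec_examples}

We return to the model of Section \ref{sec_model} and examine the limits of Theorems \ref{thm_fixed} and \ref{thm_time}. In this section the central agent is labeled $0$.

\subsection{Slow learning on the star}

On a star the center can read all signals from the actions at stage $0$. If $B=0$ she plays $s$ at stage $1$, and everybody is informed at stage $2$. With payoff externalities her action also responds to the leaves' errors, and these obscure $s$ for as long as Theorem \ref{thm_time} permits.

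\begin{theorem}\label{thm_star}
Consider the star with $N\ge3$ agents and any variances $c_i>0$. For a generic time-invariant $B\in\M$, and also for a generic sequence $(B_0,\dots,B_{N-1})\in\M^N$, every leaf is uninformed at stage $N-2$ and knows all $N$ signals at stage $N-1$. Play first coincides with the complete information equilibrium at stage $N-1$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app_star}.
\end{IEEEproof}

The bound $N-d(i)$ of Theorem \ref{thm_time} is thus attained by every agent of the star, and no function of the diameter bounds the learning time of generic games. The two-stage convergence on the star reported in \cite{QNG} is a nongeneric feature of the symmetric game simulated there. The privacy property that \cite{MOT} proved on trees for $B=0$ is lost as well: a leaf learns the sufficient statistic only at the stage at which she learns every individual signal.

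\subsection{Failure of learning on the bow tie}

Take five agents with unit variances, on the network formed by the triangles $\{0,1,2\}$ and $\{0,3,4\}$. Let the game be time invariant with
\begin{equation}
 \beta_{12}=\beta_{21}=\beta_{34}=\beta_{43}=\frac12,\qquad
 \beta_{0k}=\beta_{k0}=-\frac3{20}\quad(k=1,\dots,4),
\end{equation}
and all other entries zero. The matrix is symmetric and $\|B\|=13/20$, so all stages are regular. The loadings are $\alpha_0=-10/41$ and $\alpha_k=85/41$ for $k\ne0$. They are nonzero, so at stage $1$ the center knows all signals and every other agent knows exactly those of her triangle. Substitution in \eqref{eq_stage} verifies that the equilibrium at stage $1$ is
\begin{align}
 a_0&=-\tfrac{10}{41}x_0,\nonumber\\
 a_1=a_2&=\tfrac23(x_0+x_1+x_2)+\tfrac3{41}x_0,\\
 a_3=a_4&=\tfrac23(x_0+x_3+x_4)+\tfrac3{41}x_0 .\nonumber
\end{align}
Every action is already known to those who observe it, so this stage repeats forever and agents $1,\dots,4$ are never informed. The center knows everything, but her response to the others' signals through the state cancels her response through their actions. The exceptional set in Theorem \ref{thm_fixed} can therefore be nonempty even among symmetric, diagonally dominant games.

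%=====================================================================
\section{Conclusion}

We studied the linear equilibrium play of myopic agents in Gaussian quadratic network games with a scalar state. On every connected network, a generic time-invariant game reaches the complete information equilibrium in finite time, whatever the signs and strength of its externalities. With one signal per agent, independent noises, and generically varying payoffs, $N-1$ stages suffice. Generic games on the star need that many, so the number of agents rather than the diameter determines the worst case. Particular games can block learning forever, although the Cournot and coordination games of \cite{QNG} never do. It remains open whether generic time-invariant games also learn within $N-1$ stages on every network, as they do on the star.

%=====================================================================
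\appendices

\section{Proof of Theorem \ref{thm_corr}}\label{app_corr}

Take $W=\R^K$ with $\ip{y}{y'}=y^T\Sigma y'$, and let $S_i(0)=\spn\{x_k:k\in J_i\}$. Let $s$ be the statistic of least norm with loading one, so that again $s\perp W^0$. Keep $\sigma=\max_k|x_k|$, and let $p$ now be any constant such that $\sum_k|y_k|\le\sqrt p\,|y|$ for all $y\in W$. Taking $y=x_k$ shows that $\sigma\sqrt p\ge1$.

Formula \eqref{eq_cond} and Lemmas \ref{lem_phi}--\ref{lem_rational} and \ref{lem_agg}--\ref{lem_progress} use neither independence nor the number of signals, and they hold with the same proofs. In Lemma \ref{lem_rigid}, assume $S_i\supseteq S_i(0)$. The proof is unchanged up to \eqref{eq_close}. In \eqref{eq_signal}, let $k$ range over signals and replace $e_k$ by the error of any agent who sees $x_k$. The rest of that proof is also unchanged.

The sum $\sum_i\dim S_i(t)$ now lies between $N$ and $NK$. The proof of Theorem \ref{thm_fixed} with $T=N(K-1)$ gives the first statement.

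For the second statement, fix $i$. Since $A_\Delta=V$, we have $v_{r+1}(0)=0$ for $r\ge\Delta-1$. So \eqref{eq_gap} holds at $t=0$ for these $r$. The induction step in the proof of Theorem \ref{thm_time} derives \eqref{eq_gap} at $(r,t+1)$ from \eqref{eq_gap} at $(r+1,t)$. Hence \eqref{eq_gap} holds whenever $r+t\ge\Delta-1$ and $t\le T$.

From stage $\Delta-1$ on, $\dim S_i$ therefore grows at every stage at which agent $i$ is uninformed. If she were uninformed at stage $t=K-|J_i|+\Delta-1$, we would have $\dim S_i(t)\ge|J_i|+t-(\Delta-1)=K$. This gives $s\in S_i(t)$, a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm_star}}\label{app_star}

Let $L$ be the set of leaves. We construct one game in which every leaf's information grows at the largest possible rate and yet avoids $s$ until the last step. We then show that nearby games behave in the same way.

\emph{An auxiliary recursion.} For $w\in\R^L$ and $\tau\in\R$ define $h_0:=x_0$ and, for $t\geq1$,
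\begin{equation}\label{eq_aux}
 H_j(t):=\spn\{h_0,\dots,h_{t-1},x_j\},\qquad h_t:=\tau s+\sum_{j\in L}w_j\,m_{H_j(t)} .
\end{equation}
We use two properties of this recursion on linear subspaces of parameters. First, by the first paragraph of the proof of Lemma \ref{lem_rational}, each $h_t$ agrees with a rational function at generic parameters. So a determinant formed from the $h_t$ and from fixed vectors is generically nonzero if it is nonzero on some nonempty open set. Second, suppose that at some parameter the vectors $h_0,\dots,h_{t-1},x_j$ are independent for every leaf $j$ whose weight is not identically zero on the subspace. Then $h_1,\dots,h_t$ are continuous at that parameter, by induction and the formula for $m_S$ in terms of a basis.

Set $\tau=0$ for now. For nonempty $J\subseteq L$, regard $\R^J$ as the space of weights that vanish outside $J$, and let $W_J:=\spn\{x_0,\,x_j:j\in J\}$. For $w\in\R^J$ all $h_t$ lie in $W_J$. With $k=|J|$, we claim that for generic $w\in\R^J$:
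\begin{itemize}
\item[(a)] $(h_0,\dots,h_{k-1},x_j)$ is a basis of $W_J$ for every $j\in J$;
\item[(b)] $(h_0,\dots,h_k)$ is a basis of $W_J$.
\end{itemize}
For $k=1$, (a) is clear. Also $h_1=w_jm_{W_J}$, and $m_{W_J}$ puts positive weight on every signal in $W_J$, which gives (b).

Let $k\ge2$. Fix $j\in J$, put $J'=J\setminus\{j\}$, and choose $w'\in\R^{J'}$ for which (a) and (b) hold for $J'$. At $w'$ the vectors $h_0,\dots,h_{k-2},x_l$ are independent for every $l\in J$. For $l\in J'$ this is (a), and for $l=j$ it holds because $x_j\notin W_{J'}$. So $h_0,\dots,h_{k-1}$ are continuous at $w'$ as functions on $\R^J$. By (b), they form a basis of $W_{J'}$ at $w'$. Neither $x_j$ nor $m_{W_J}$ lies in $W_{J'}$. Hence both
\begin{equation}\label{eq_bases}
 (h_0,\dots,h_{k-1},x_j)\qquad\text{and}\qquad(h_0,\dots,h_{k-1},m_{W_J})
\end{equation}
are bases of $W_J$ near $w'$, and therefore at generic $w\in\R^J$. Since $j$ was arbitrary, (a) follows. By (a), $H_j(k)=W_J$ for all $j\in J$, so $h_k=(\sum_jw_j)\,m_{W_J}$. Generically $\sum_jw_j\ne0$, and the second basis in \eqref{eq_bases} gives (b). The claim is proved.

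\emph{Avoiding the sufficient statistic.} We show that for $\tau=0$, generic $w\in\R^L$, and every leaf $j$,
\begin{equation}\label{eq_two}
 (h_0,\dots,h_{N-2},x_j)\quad\text{and}\quad(h_0,\dots,h_{N-3},x_j,s)\quad\text{are bases of }W .
\end{equation}
The first part is (a) with $J=L$. For the second, choose a leaf $l\ne j$, let $J=L\setminus\{l\}$, and take $w'\in\R^J$ satisfying (a). At $w'$ the list $(h_0,\dots,h_{N-3},x_j)$ is a basis of $W_J$, and $s\notin W_J$. As before, $h_0,\dots,h_{N-3},x_i$ are independent at $w'$ for every leaf $i$, so $h_0,\dots,h_{N-3}$ are continuous at $w'$ as functions on $\R^L$. The second part of \eqref{eq_two} thus holds near $w'$, and hence generically.

Fix $w$ that satisfies \eqref{eq_two} for all leaves. By the first part of \eqref{eq_two}, $h_0,\dots,h_{N-2}$ are continuous in $\tau$ at zero. So \eqref{eq_two} remains true for some small $\tau\ne0$ with $\tau+\sum_jw_j\neq0$.

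\emph{From the recursion to generic games.} Let $B^\circ$ have entries $\beta_{0j}=w_j/\tau$ for $j\in L$ and zeros elsewhere. In the time-invariant game with matrix $B^\circ$, system \eqref{eq_stage} is triangular and so regular. Each leaf plays her estimate of $\theta$. The center plays a nonzero multiple of $x_0=h_0$ at stage $0$, and she knows all signals from stage $1$ on. By induction, $S_j(t)=H_j(t)$ and $a_0(t)=h_t/\tau$ for $t\ge1$. Thus \eqref{eq_two} holds with $a_0(t)$ in place of $h_t$.

Now let $(B_0,\dots,B_{N-1})$ vary near $(B^\circ,\dots,B^\circ)$. The leaves' loadings at stage $0$ stay nonzero, so the center still knows all signals from stage $1$ on. For $t\le N-1$, the space $S_j(t)$ of a leaf is spanned by $x_j,a_0(0),\dots,a_0(t-1)$, and these vectors are independent at $B^\circ$. By induction on $t$, these stages remain regular nearby and their actions are continuous at $(B^\circ,\dots,B^\circ)$.

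It follows that \eqref{eq_two}, with $a_0(t)$ in place of $h_t$, holds on a nonempty open set of sequences and on a nonempty open set of time-invariant games. By Lemma \ref{lem_rational} it holds generically in both spaces. It states precisely that $S_j(N-1)=W$ and $s\notin S_j(N-2)$ for every leaf $j$.

Generically all loadings at all of these stages are nonzero as well. The center is then informed at stage $1$, and no leaf can play $\alpha_js$ before stage $N-1$. At stage $N-1$ all agents are informed, and Lemma \ref{lem_stage} gives the complete information equilibrium. \hfill$\blacksquare$

%=====================================================================
\begin{thebibliography}{99}

\bibitem{QNG} C.~Eksin, P.~Molavi, A.~Ribeiro, and A.~Jadbabaie, ``Bayesian quadratic network game filters,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014. arXiv:1302.0249.

\bibitem{BV} V.~Borkar and P.~Varaiya, ``Asymptotic agreement in distributed estimation,'' \emph{IEEE Trans. Autom. Control}, vol.~27, pp.~650--655, 1982.

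\bibitem{GP} J.~Geanakoplos and H.~Polemarchakis, ``We can't disagree forever,'' \emph{J. Econ. Theory}, vol.~28, pp.~192--200, 1982.

\bibitem{DVZ} P.~DeMarzo, D.~Vayanos, and J.~Zwiebel, ``Persuasion bias, social influence, and unidimensional opinions,'' \emph{Quart. J. Econ.}, vol.~118, pp.~909--968, 2003.

\bibitem{MOT} E.~Mossel, N.~Olsman, and O.~Tamuz, ``Efficient Bayesian learning in social networks with Gaussian estimators,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2016. arXiv:1002.0747.

\bibitem{SPM} C.~Eksin, P.~Molavi, A.~Ribeiro, and A.~Jadbabaie, ``Learning in network games with incomplete information: Asymptotic analysis and tractable implementation of rational behavior,'' \emph{IEEE Signal Process. Mag.}, vol.~30, no.~3, 2013.

\bibitem{Beauty} C.~Eksin, P.~Molavi, A.~Ribeiro, and A.~Jadbabaie, ``Information aggregation in a beauty contest game,'' in \emph{Proc. IEEE ICASSP}, 2014.

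\bibitem{Coord} P.~Molavi, C.~Eksin, A.~Ribeiro, and A.~Jadbabaie, ``Learning to coordinate in social networks,'' \emph{Oper. Res.}, vol.~64, pp.~605--621, 2016.

\bibitem{ST} D.~Spielman and S.-H.~Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol.~51, pp.~385--463, 2004.

\bibitem{Radner} R.~Radner, ``Rational expectations equilibrium: Generic existence and the information revealed by prices,'' \emph{Econometrica}, vol.~47, pp.~655--678, 1979.

\bibitem{SH} S.~Sundaram and C.~N.~Hadjicostis, ``Distributed function calculation and consensus using linear iterative strategies,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, pp.~650--660, 2008.

\bibitem{Ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~4413--4430, 2006.

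\bibitem{Haeupler} B.~Haeupler, ``Analyzing network coding gossip made easy,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2011.

\end{thebibliography}

\end{document}
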